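\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ba}{\bm{a}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\Large Approximation schemes for multiway clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how well an efficient algorithm can partition the modes of an arbitrary data tensor into nearly constant blocks. The general guarantees available since 2008 come from clustering each mode separately. This loses a factor proportional to the tensor order, even when the number of clusters is fixed. We show that, for any fixed order and number of clusters, a $(1+\eps)$-approximation can be found in linear time. The result holds for every power of every metric, and it allows several modes to share one partition. It covers least-squares and least-absolute-deviation co-clustering, network block models, and Boolean tensor factorization. For the Bernoulli likelihood we obtain an approximation scheme that runs in quasi-polynomial time. In contrast, we prove that information-theoretic co-clustering is NP-hard to approximate within $2-\eps$ with a constant number of clusters.
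\end{abstract}

\section{Introduction}

Summarizing an array by a few homogeneous blocks is one of the oldest tasks in unsupervised learning~\cite{hartigan}. For a gene-by-sample matrix, one groups the genes and the samples together. For a network, one groups the nodes, and the same grouping applies to the rows and to the columns. For a multi-relational database, one groups both the entities and the relations. In each case the summary is defined by minimizing a loss over all partitions. The number of clusters is usually small, but the minimization is still NP-hard in general, and it is commonly attacked by local search.

For ordinary $k$-means with fixed $k$, NP-hardness is only an obstacle to exact optimization, because a $(1+\eps)$-approximation can be computed in linear time~\cite{kss}. It is natural to ask whether multiway clustering has the same property. Three features make the question harder. The partitions of different modes interact. A block with very few entries can account for most of the loss. Finally, when modes share a partition, one cannot hold all modes but one fixed and solve for the last.

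We answer the question for the three standard families of criteria. For powers of metrics we give a linear-time approximation scheme at every order, with or without shared partitions. For the Bernoulli likelihood we give a scheme that runs in quasi-polynomial time. For the loss of mutual information we show that no polynomial-time scheme exists unless $\mathrm{P}=\mathrm{NP}$. None of the results assumes a generative model, balanced clusters, or separation between block means.

{\bf Related work.} Anagnostopoulos, Dasgupta and Kumar~\cite{adk} and Puolam\"aki, Hanhij\"arvi and Garriga~\cite{phg} analyzed the method that clusters rows and columns separately. Jegelka, Sra and Banerjee~\cite{jsb} extended the analysis to order $K$. Given an $\alpha$-approximate one-way algorithm, the ratio is $K\alpha$ for squared loss and $2K\alpha$ for a metric loss. Their bounds for other Bregman divergences depend on curvature, and they degenerate for likelihood losses when the data contain zeros. Constant factors are also known for graphs with a shared partition~\cite{rgb}. To our knowledge, these are the best published general guarantees, including for a fixed number of clusters.

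Approximation schemes are known in special cases. The closest are those for correlation clustering with a fixed number of clusters and for fragile dense constraint satisfaction~\cite{gg,ks}, and those for binary matrix approximation with separate row and column labels~\cite{ban,fomin}. The first group needs a special block pattern. The second is restricted to discrete data and two untied modes. Schemes for low-rank approximation~\cite{ban,swz,cohenaddad} also handle real data, but there the factors are unconstrained real matrices. Sampling and regularity methods~\cite{akk,ggr,fk,wulff} have an additive error proportional to the number of entries, which can be far larger than the optimal loss.

Our proofs use three existing tools: the sensitivity distribution from the theory of coresets~\cite{ls,fl}, exhaustive sampling~\cite{akk,ggr}, and adaptive seeding~\cite{av,adkannan}. Karpinski and Schudy~\cite{ks} also reduce a relative approximation to an additive one, by using the special structure of their constraints. Our main new step, Lemma~\ref{lem:lists}, gives such a reduction for an arbitrary block pattern.

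\section{Preliminaries}

Fix an order $K\geq 2$. The modes are indexed by nonempty finite sets $V_1,\ldots,V_K$, any two of which are equal or disjoint. Modes with the same index set are called \emph{tied}. Write $V=\bigcup_kV_k$ and $N=\prod_k|V_k|$, so that $|V|\leq KN$. A data tensor is an array $(y_x)_{x\in\Omega}$. It is \emph{complete} if $\Omega=V_1\times\cdots\times V_K$. It is \emph{loopless} if $\Omega$ consists of the tuples in this product whose coordinates are distinct.

Let $R_k$ be the number of clusters on mode $k$, equal for tied modes, and let $R=\max_kR_k$. A \emph{labeling} is a map $z$ on $V$ with $z(V_k)\subset[R_k]$. Clusters may be empty. For a tuple $x$ we write $z(x)=(z(x_1),\ldots,z(x_K))$, and the entries with a common value of $z(x)$ form a \emph{block}. A \emph{list assignment} $L$ gives each $i\in V_k$ a nonempty set $L(i)\subset[R_k]$. We write $L(x)=\prod_kL(x_k)$. A labeling \emph{respects} $L$ if $z(i)\in L(i)$ for every $i$.

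The entries lie in a metric space with metric $d$, and the loss is $\ell=d^p$ for a fixed $p\geq1$. For $\eta\in(0,1]$ put $A_\eta=(3p/\eta)^{p-1}$. Then
\begin{equation}\label{eq:tri}
\ell(a,c)\leq 2^p\{\ell(a,b)+\ell(b,c)\},\qquad
\ell(a,c)\leq(1+\eta)\ell(a,b)+A_\eta\ell(b,c).
\end{equation}
Both bounds follow from the convexity inequality $(s+t)^p\leq(1+\theta)^{p-1}s^p+(1+1/\theta)^{p-1}t^p$, with $\theta=1$ and $\theta=\eta/(2p)$. Applying the second bound to the larger of $\ell(a,b)$ and $\ell(a,c)$ gives
\begin{equation}\label{eq:diff}
|\ell(a,c)-\ell(a,b)|\leq\eta\,\ell(a,b)+A_\eta\ell(b,c).
\end{equation}
Running times count arithmetic operations, random draws, and evaluations of the loss and of elementary functions at unit cost. The notation $\poly(\cdot)$ stands for a polynomial that depends only on $K$ and on the exponent of the loss.

\section{Block approximation}

A \emph{core} $\tC=(c_{\ba})$ assigns a value to every $\ba\in[R_1]\times\cdots\times[R_K]$. We wish to minimize
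\begin{equation}\label{eq:cost}
f(\tC,z)=\sum_{x\in\Omega}\ell\big(y_x,c_{z(x)}\big)
\end{equation}
over labelings and cores, and we denote the minimum by $\OPT$. We treat two versions of the problem.

\begin{itemize}
\item \emph{Free core.} The entries are real, $\ell(y,c)=|y-c|^q$ for a fixed $q>0$, and every real core is feasible. This loss has the form $d^p$ with $p=\max(q,1)$.
\item \emph{Listed core.} The metric is arbitrary, and the core is chosen from a given finite set $\fC$.
\end{itemize}
In running times we read $|\fC|$ as $1$ for a free core. The following examples show the scope of~\eqref{eq:cost}.

\begin{exam}[Co-clustering]
Untied modes with a free core and $q=2$ give Euclidean co-clustering~\cite{hartigan,jsb}, whose minimizer is the least-squares estimator in the tensor block model~\cite{wz}. Taking $q=1$ gives the robust version based on block medians.
\end{exam}

\begin{exam}[Network block models]
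Two tied modes with $q=2$ give graph summarization~\cite{rgb} in the complete case, and the least-squares graphon estimator~\cite{glz} in the loopless case. Hamming loss with one listed binary core asks for the fewest edits that turn a graph into a blow-up of a given pattern. The identity pattern is correlation clustering. Hypergraphs have all modes tied, and multilayer networks have $V_1=V_2\neq V_3$.
\end{exam}

\begin{exam}[Discrete tensor factorization]
Take the labels to be vectors in $\{0,1\}^r$, so that $R=2^r$, and list the single core $c_{\ba}=\bigvee_{j\leq r}\bigwedge_{k\leq K}a_{k,j}$. With Hamming loss, \eqref{eq:cost} is the error of a Boolean CP factorization of rank $r$~\cite{miettinen}. Other lists give Boolean Tucker factorization and factorization over a finite field. Tying the modes gives the symmetric versions.
\end{exam}

\section{Approximation guarantee}

Our main result applies to all of these examples at once. For loopless tensors, let $\Delta\geq 1$ be a known bound on the ratio between the largest and the smallest positive loss among the data values and the listed core values. For binary data and binary or free cores, $\Delta=1$.

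\begin{theorem}[Linear-time approximation scheme]\label{thm:main}
For a free or listed core and any $\eps\in(0,1]$, a randomized algorithm returns a feasible pair $(\hat\tC,\hat z)$ such that
\[
f(\hat\tC,\hat z)\leq(1+\eps)\,\OPT
\]
with probability at least $0.9$. For a complete tensor, its running time is $|\fC|\cdot2^{\poly(R/\eps)}\cdot N$. For a loopless tensor, the running time has an additional factor $\log(2N\Delta)$.
\end{theorem}

Unless $\mathrm{NP}\subset\mathrm{BPP}$, the running time cannot be polynomial in either $R$ or $1/\eps$. With unbounded $R$, the problem contains $k$-means, which is APX-hard~\cite{acks}. With $R=2$, it contains rank-one binary matrix approximation, which is NP-hard~\cite{gv} and has integer costs at most $N$.

The theorem rests on a step that improves any feasible solution.

\begin{prop}[Refinement]\label{prop:refine}
Given a feasible pair of cost $\Gamma$ and a number $\eps\in(0,1]$, Algorithm~\ref{alg:refine} runs in time $|\fC|\cdot2^{\poly(R/\eps)}\cdot N$ and returns a feasible pair whose expected cost is at most $\OPT+\eps\Gamma$. This holds for complete and for loopless tensors.
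\end{prop}

The error in Proposition~\ref{prop:refine} scales with the cost of the current fit. It does not involve the number of entries or their range. Hence one step turns a $\poly(R)$-approximation into a $(1+\eps)$-approximation, and repeated steps reach that accuracy at a geometric rate from any start. Table~\ref{tab:compare} compares our guarantees with earlier ones.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|l|l}
Criterion & Earlier ratio & This paper\\
\hline
Squared loss, order $K$ & $K+\eps$ \cite{jsb,kss} & $1+\eps$\\
Absolute loss, order $K$ & $2K\alpha$ \cite{jsb}; $3\alpha$ if $K=2$ \cite{adk} & $1+\eps$\\
Graph summarization & constant \cite{rgb} & $1+\eps$\\
Boolean factorization & $1+\eps$ for two untied modes \cite{ban,fomin} & $1+\eps$, any order and ties\\
Bernoulli likelihood & needs bounded curvature \cite{jsb} & $1+\eps$, quasi-polynomial time\\
Information loss & needs bounded curvature \cite{jsb} & $2-\eps$ is NP-hard\\
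\hline
\end{tabular}
\caption{Ratios that do not grow with the dimensions, for a fixed number of clusters. Here $\alpha$ is the ratio of a one-way clustering algorithm. The last two rows are treated in Section~\ref{sec:ext}.}\label{tab:compare}
\end{table}

\section{Algorithm}

\subsection{Restricting the labels}\label{sec:lists}

Let $(\bar\tC,\bar z)$ be the current solution, with fitted values $\bar y_x=\bar c_{\bar z(x)}$ and cost $\Gamma$. We call the distinct nonempty sets $V_k\cap\bar z^{-1}(a)$ \emph{cells}. They partition $V$, and their number $Q$ is at most $KR$. Let $P(i)$ be the cell containing $i$, and let $P(x)=(P(x_1),\ldots,P(x_K))$. The fitted value $\bar y_x$ depends only on $P(x)$.

Let $w_i$ be the sum of $\ell(y_x,\bar y_x)$ over the tuples $x\in\Omega$ that contain $i$, so that $\sum_iw_i\leq K\Gamma$. For $i$ in a cell $P$, put
\begin{equation}\label{eq:mu}
\mu_P(i)=\frac1{2|P|}+\frac{w_i}{2\sum_{j\in P}w_j},\qquad \mu(i)=\frac{\mu_P(i)}{Q}.
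\end{equation}
If the weights in $P$ are all zero, take $\mu_P$ uniform. Then $\mu$ is a probability distribution on $V$, and we write $\mu(x)=\prod_k\mu(x_k)$.

Given $\xi\in(0,1)$, define
\[
\delta=\big\lceil 2K(2K)^KR^2/\xi\big\rceil^{-1},\qquad B=(K^2R/\delta)^K.
\]
Order each cell by nonincreasing $\mu_P$, breaking ties by index. A subset of $P$ is \emph{admissible} if it is either
\begin{itemize}
\item the shortest prefix of $\mu_P$-mass at least $j\delta$, for some $j\in\{0,1,\ldots,1/\delta\}$; or
\item a subset of the first $K/\delta$ elements of $P$.
\end{itemize}
A list assignment $L$ is admissible if $\{i\in P:a\in L(i)\}$ is admissible for every cell $P$ and label $a$. There are at most $2^{\poly(R/\xi)}$ admissible assignments, whatever the dimensions.

\begin{lemma}[Label restriction]\label{lem:lists}
For every labeling $z$, there are an admissible list assignment $L$ and a labeling $z'$ respecting $L$ with the following properties. Let $T=\{x\in\Omega:z'(x)\neq z(x)\}$. Let $\gamma$ be any nonnegative function of a tuple of cells and a tuple of labels, and put $G=\sum_{x\in\Omega}\gamma(P(x),z(x))$. Then
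\begin{enumerate}
\item[(a)] $\sum_{x\in T}\ell(y_x,\bar y_x)\leq\xi\Gamma$;
\item[(b)] $\sum_{x\in T}\gamma(P(x),z'(x))\leq\xi G$;
\item[(c)] $\gamma(P(x),\ba)\leq BG\,\mu(x)$ for all $x\in\Omega$ and all $\ba\in L(x)$.
\end{enumerate}
\end{lemma}

We apply the lemma to an optimal solution, with $\gamma$ equal to the loss between the current and the optimal fitted values. Parts (a) and (b) say that the restriction to $L$ costs little. Part (c) says that every choice allowed by $L$ moves each fitted value by an amount controlled by one product distribution. After reweighting by $\mu$, the remaining problem is therefore dense, even if the clusters have very different sizes.

\subsection{Solving the restricted problem}

Dense problems can be solved to additive accuracy by exhaustive sampling~\cite{akk,ggr}. We need the following weighted form of that method.

\begin{lemma}[Exhaustive sampling]\label{lem:dense}
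Let $\mu$ be a positive probability distribution on $V$, and let $L$ be a list assignment. For labelings $z$ that respect $L$, let
\[
F(z)=\sum_{i\in V}\psi_i(z(i))+\sum_{x\in V^K}\phi_x(z(x)),
\]
where the $\psi_i$ are arbitrary and $|\phi_x(\ba)|\leq W\mu(x)$ for all $\ba\in L(x)$. For $\zeta\in(0,1)$, one can generate $2^{\poly(R/\zeta)}$ random labelings respecting $L$, each in time $\poly(R/\zeta)|V|$, such that the smallest value of $F$ among them has expectation at most $\min F+\zeta W$.
\end{lemma}

For a free core we also need a finite set of candidate cores. Fix $L$. For each $\ba$, let $x^{\ba}$ minimize $\mu(x)$ over the tuples $x\in\Omega$ with $\ba\in L(x)$. The \emph{grid} of $L$ consists of the cores with entries
\begin{equation}\label{eq:grid}
c_{\ba}=\bar y_{x^{\ba}}+j_{\ba}\left(\frac{\eta\Gamma\mu(x^{\ba})}{A_\eta}\right)^{1/q},\qquad
j_{\ba}\in\mathbb Z,\quad|j_{\ba}|\leq\left\lceil\left(\frac{2^{p+1}A_\eta B}{\eta}\right)^{1/q}\right\rceil.
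\end{equation}
If there is no such tuple, we set $c_{\ba}=0$. Algorithm~\ref{alg:refine} combines these ingredients.

\begin{algorithm}[t]
\caption{Refinement of a block approximation}\label{alg:refine}
\begin{algorithmic}[1]
\Require Data $(y_x)$, a feasible pair $(\bar\tC,\bar z)$ of cost $\Gamma$, accuracy $\eps$.
\State If $\Gamma=0$, return $(\bar\tC,\bar z)$.
\State Set $\eta=\eps/7$ and $\xi=\eta/2^{2p+2}$. Compute $\mu$ and $B$, and set $W=2^{2p+2}A_\eta B\Gamma$.
\For{each admissible list assignment $L$}
\For{each core $\tC$ in $\fC$ (listed case) or in the grid of $L$ (free case)}
\State For $x\in\Omega$, define $\phi_x(\ba)$ by truncating $\ell(y_x,c_{\ba})-\ell(y_x,\bar y_x)$ to $[-W\mu(x),W\mu(x)]$.
\State Define $\phi_x=0$ for $x\notin\Omega$, and $\psi_i=0$ for all $i$.
\State Generate the labelings $z$ of Lemma~\ref{lem:dense} with $\zeta=\eta\Gamma/W$, and evaluate each $f(\tC,z)$.
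\EndFor
\EndFor
\State Return the pair of smallest cost.
\end{algorithmic}
\end{algorithm}

\section{Extension to likelihood-based criteria}\label{sec:ext}

Block models for binary and count data are often fitted by likelihood. The corresponding losses violate~\eqref{eq:tri}, and the two most common ones behave differently from each other.

For binary data and a core with entries in $[0,1]$, the negative log-likelihood is
\[
\mathcal L(\tC,z)=-\sum_{x\in\Omega}\big\{y_x\log c_{z(x)}+(1-y_x)\log(1-c_{z(x)})\big\},
\]
with $0\log0=0$. For two tied modes, minimizing $\mathcal L$ is maximum profile likelihood in the stochastic block model~\cite{bc}.

\begin{theorem}[Bernoulli likelihood]\label{thm:bern}
Fix $K$, $R$ and $\eps\in(0,1]$. For any complete or loopless binary tensor, a randomized algorithm with running time $\exp\{(\log N)^{O(1)}\}$ returns a pair satisfying $\mathcal L(\hat\tC,\hat z)\leq(1+\eps)\min\mathcal L$ with probability at least $0.9$.
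\end{theorem}

The theorem holds at every sparsity level. In a large block, an entry that disagrees with the majority costs roughly the logarithm of the block size, up to a common shift. This logarithm is a sum over modes, so it can be absorbed into the terms $\psi_i$ of Lemma~\ref{lem:dense}.

For a matrix of counts, let $(X_1,X_2)$ be a random row and column drawn in proportion to the entries. Information-theoretic co-clustering~\cite{dmm} minimizes the loss of mutual information,
\[
\mathcal I(z)=I(X_1;X_2)-I\big(z(X_1);z(X_2)\big).
\]
By the chain rule and data processing, $\mathcal I(z)$ lies between the maximum and the sum of the one-way losses $I(X_1;X_2\mid z(X_1))$ and $I(X_1;X_2\mid z(X_2))$. For untied modes, optimal one-way clusterings therefore achieve ratio $2$. No efficient algorithm achieves a smaller ratio for every fixed number of clusters.

\begin{theorem}[Hardness of information loss]\label{thm:hard}
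For every $\eps\in(0,1)$ there is a constant $R$ such that minimizing $\mathcal I(z)$ with $R$ clusters per mode is NP-hard to approximate within $2-\eps$. This holds for tied and for untied modes, even for symmetric matrices with polynomially bounded integer entries.
\end{theorem}

\section{Conclusion}

With a fixed number of clusters, multiway clustering under any power of a metric can be approximated to arbitrary relative accuracy in linear time, up to a logarithmic factor when loops are excluded. The factor lost by treating the modes separately is thus avoidable for these losses, while for information loss it is not. Our results concern worst-case complexity, and the dependence on $R/\eps$ is too large for direct use. We have not determined the best possible dependence. We also leave open whether the running time in Theorem~\ref{thm:bern} can be made polynomial.

\appendix

\section{Proofs}

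\subsection{Proof of Lemma~\ref{lem:lists}}

\begin{proof}
We compare $z$ with $\bar z$ through their confusion counts, as in the consistency proofs of~\cite{bc,wz}. A \emph{class} is a pair $u=(P,a)$ of a cell and a label. Let $Z_u=\{i\in P:z(i)=a\}$ and $n_u=|Z_u|$.

\textbf{The lists.} We define a set $E_u\subset P$ of indices that may use label $a$. If $n_u=0$, let $E_u=\emptyset$. Otherwise let
\[
P_u=\{i\in P:\mu_P(i)\geq\delta/n_u\}.
\]
This is a prefix of $P$ with at most $n_u/\delta$ elements, and $\mu_P(Z_u\setminus P_u)\leq\delta$. If $n_u<K$, let $E_u=Z_u\cap P_u$. If $n_u\geq K$, let $E_u$ be the shortest prefix of mass at least $\delta\lfloor\mu_P(P_u)/\delta\rfloor$. In both cases $E_u$ is admissible, and
\begin{equation}\label{eq:Eu}
E_u\subset P_u,\qquad\mu_P(Z_u\setminus E_u)\leq2\delta.
\end{equation}
Put $L(i)=\{a:i\in E_{(P(i),a)}\}$ and $S=\bigcup_u(Z_u\setminus E_u)$. Then $\mu_P(S\cap P)\leq2R\delta$ for each cell. By~\eqref{eq:mu},
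\begin{equation}\label{eq:S}
|S\cap P|\leq4R\delta|P|,\qquad\sum_{i\in S\cap P}w_i\leq4R\delta\sum_{i\in P}w_i.
\end{equation}

\textbf{The labeling.} Fix a largest class $v$ of each cell $P$, so that $n_v\geq|P|/R$. Every $i\in P$ has $\mu_P(i)\geq1/(2Rn_v)$, and $\delta\leq1/(2KR)$. There are two cases.
\begin{itemize}
\item If $n_v\geq K$, then $P_v=P$, and hence $E_v=P$.
\item If $n_v<K$, then $\mu_P\geq\delta$ throughout $P$. Every class of $P$ then has $E_u=Z_u$, and $S\cap P$ is empty.
\end{itemize}
Let $z'$ give the label of $v$ to every index in $S\cap P$, and let it agree with $z$ outside $S$. Then $z'(i)\in L(i)$ for every $i$. In particular the lists are nonempty, so $L$ is admissible.

\textbf{Part (a).} Every tuple in $T$ contains an index of $S$. By~\eqref{eq:S}, the sum in (a) is at most $\sum_{i\in S}w_i\leq4KR\delta\Gamma\leq\xi\Gamma$.

\textbf{Part (c).} For a tuple of classes $\bm u$, let $N_{\bm u}=|\Omega\cap(Z_{u_1}\times\cdots\times Z_{u_K})|$. Regarding $\gamma$ as a function of $\bm u$, we have $G=\sum_{\bm u}N_{\bm u}\gamma(\bm u)$. Take $x\in\Omega$ and $\ba\in L(x)$, and let $u_k=(P(x_k),a_k)$, so that $x_k\in E_{u_k}$. We claim that
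\begin{equation}\label{eq:count}
N_{\bm u}\geq K^{-K}\prod_kn_{u_k}.
\end{equation}
For a complete tensor, $N_{\bm u}=\prod_kn_{u_k}$. For a loopless tensor, suppose that a class $u$ occurs $j$ times in $\bm u$. If $n_u<K$, then $j\leq|E_u|\leq n_u$, because the coordinates of $x$ are distinct. Otherwise $j\leq K\leq n_u$. In either case $u$ contributes to $N_{\bm u}$ the factor $n_u(n_u-1)\cdots(n_u-j+1)\geq(n_u/K)^j$. This proves~\eqref{eq:count}.

By~\eqref{eq:Eu} we have $x_k\in P_{u_k}$, that is, $n_{u_k}\geq\delta/(Q\mu(x_k))$. Therefore
\[
\gamma(\bm u)\leq G/N_{\bm u}\leq(KQ/\delta)^KG\,\mu(x)\leq BG\,\mu(x).
\]

\textbf{Part (b).} Fix a tuple of classes $\bm u$ that occurs under $z'$ at some $x\in T$. Since $z'$ respects $L$, inequality~\eqref{eq:count} holds for $\bm u$. We count the tuples of $T$ that have classes $\bm u$ under $z'$.

Some coordinate $x_k$ lies in $S$. Then $u_k$ is the largest class of its cell, and~\eqref{eq:S} leaves at most $4R^2\delta n_{u_k}$ choices for $x_k$. Since $4R^2\delta\leq1$, no class more than doubles in passing from $z$ to $z'$. Each other coordinate $x_l$ therefore has at most $2n_{u_l}$ choices. Summing over $k$, the count is at most
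\[
K\cdot4R^2\delta\cdot2^{K-1}\prod_ln_{u_l}\leq2K(2K)^KR^2\delta N_{\bm u}\leq\xi N_{\bm u}.
\]
Multiplying by $\gamma(\bm u)$ and summing over $\bm u$ gives (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dense}}

\begin{proof}
Set $h=\zeta/(4K^3)$ and $t=\lceil(4KR/\zeta)^2\rceil$. Call $i$ \emph{heavy} if $\mu(i)>h$; there are at most $1/h$ heavy indices. Divide the other indices greedily into groups $U_1,\ldots,U_J$ with $\mu(U_j)\leq2h$ and $J\leq1/h+1$. Draw independent tuples $x^{j,s}\sim\mu^K$ for $j\leq J$ and $s\leq t$.

A \emph{guess} consists of a label in $L(i)$ for each heavy $i$, and a tuple $\ba^{j,s}\in L(x^{j,s})$ for each sample. There are at most $R^{1/h+KJt}$ guesses. Write $x[k\to i]$ for the tuple $x$ with its $k$th coordinate replaced by $i$. Each guess defines a labeling as follows. A heavy index receives its guessed label. An index $i\in U_j$ receives a label $a\in L(i)$ that minimizes $\psi_i(a)+\hat\Phi_i(a)$, with ties broken in a fixed order, where
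\[
\hat\Phi_i(a)=\frac1t\sum_{s=1}^t\sum_{k=1}^K
\frac{\phi_{x^{j,s}[k\to i]}\big(\ba^{j,s}[k\to a]\big)}{\prod_{l\neq k}\mu(x^{j,s}_l)}.
\]
This takes time $\poly(R/\zeta)|V|$ per guess.

We now exhibit a good guess. Let $z^0$ minimize $F$, and guess its labels for the heavy indices. For $j=1,\ldots,J$, guess $\ba^{j,s}=z^{j-1}(x^{j,s})$, and obtain $z^j$ from $z^{j-1}$ by relabeling $U_j$ according to the rule above. Then $z^J$ is one of the generated labelings.

Condition on the samples of the first $j-1$ groups, which determine $z^{j-1}$. For $i\in U_j$, the quantity $\hat\Phi_i(a)$ is an average of $t$ independent terms. Each is bounded in absolute value by $KW\mu(i)$ and has mean
\[
\Phi_i(a)=\sum_{k=1}^K\ \sum_{x:\,x_k=i}\phi_x\big(z^{j-1}(x)[k\to a]\big).
\]
Hence $\E\max_a|\hat\Phi_i(a)-\Phi_i(a)|\leq RKW\mu(i)/\sqrt t$. Define
\[
D_j=\sum_{i\in U_j}\Big\{(\psi_i+\Phi_i)(z^j(i))-(\psi_i+\Phi_i)(z^{j-1}(i))\Big\}.
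\]
Since $z^j(i)$ minimizes $\psi_i+\hat\Phi_i$, we have $\E D_j\leq2RKW\mu(U_j)/\sqrt t$.

The terms $\psi_i$, and the tuples with at most one coordinate in $U_j$, contribute equally to $D_j$ and to $F(z^j)-F(z^{j-1})$. For any other tuple $x$, the two contributions differ by at most $(2K+2)W\mu(x)$. These tuples have total mass at most $\binom K2\mu(U_j)^2$. Thus
\[
\E\{F(z^j)-F(z^{j-1})\}\leq W\mu(U_j)\big(2RK/\sqrt t+2K^3h\big)\leq\zeta W\mu(U_j).
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

\begin{proof}
Assume $\Gamma>0$, and let $(\tC^*,z^*)$ be optimal. Since the current solution is feasible, $\OPT\leq\Gamma$.

\textbf{Restriction.} Apply Lemma~\ref{lem:lists} to $z^*$, with $\gamma(P(x),\ba)=\ell(\bar y_x,c^*_{\ba})$. By~\eqref{eq:tri}, $G\leq2^p(\Gamma+\OPT)\leq2^{p+1}\Gamma$. Only entries in $T$ change their fitted values, so parts (a) and (b) give
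\begin{equation}\label{eq:restricted}
f(\tC^*,z')\leq\OPT+2^p\xi(\Gamma+G)\leq\OPT+\eta\Gamma.
\end{equation}
Part (c) gives
\begin{equation}\label{eq:pointwise}
\ell(\bar y_x,c^*_{\ba})\leq2^{p+1}B\Gamma\mu(x)\qquad\text{for all }x\in\Omega,\ \ba\in L(x).
\end{equation}

\textbf{Rounding.} For this $L$, the algorithm tries a core $\tC$ such that
\begin{equation}\label{eq:round}
\ell(c^*_{\ba},c_{\ba})\leq\eta\Gamma\mu(x)/A_\eta\qquad\text{for all }x\in\Omega,\ \ba\in L(x).
\end{equation}
In the listed case, take $\tC=\tC^*$. In the free case, \eqref{eq:pointwise} at $x=x^{\ba}$ shows that $c^*_{\ba}$ lies within the range of the grid~\eqref{eq:grid}. The nearest grid point satisfies~\eqref{eq:round} at $x^{\ba}$. It then does so at every relevant $x$, because $x^{\ba}$ minimizes $\mu(x)$.

Since $\sum_x\mu(x)\leq1$, inequalities~\eqref{eq:tri}, \eqref{eq:restricted} and~\eqref{eq:round} yield
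\[
f(\tC,z')\leq(1+\eta)(\OPT+\eta\Gamma)+\eta\Gamma\leq\OPT+4\eta\Gamma.
\]

\textbf{Truncation.} By~\eqref{eq:tri}, \eqref{eq:pointwise} and~\eqref{eq:round}, we have $\ell(\bar y_x,c_{\ba})\leq2^{2p+2}B\Gamma\mu(x)$ whenever $\ba\in L(x)$. It follows from~\eqref{eq:diff} that
\[
|\ell(y_x,c_{\ba})-\ell(y_x,\bar y_x)|\leq\eta\,\ell(y_x,\bar y_x)+W\mu(x).
\]
Truncation therefore changes this difference by at most $\eta\,\ell(y_x,\bar y_x)$. Summing over $x$ gives $|f(\tC,z)-\Gamma-F(z)|\leq\eta\Gamma$ for every $z$ that respects $L$. By Lemma~\ref{lem:dense}, the expected cost of the output is at most
\[
\Gamma+F(z')+\zeta W+\eta\Gamma\leq f(\tC,z')+3\eta\Gamma\leq\OPT+\eps\Gamma.
\]

\textbf{Running time.} The numbers $1/\delta$, $B$, $A_\eta$ and $1/\zeta$ are all at most $\poly(R/\eps)$. Hence the algorithm examines $|\fC|\cdot2^{\poly(R/\eps)}$ pairs, and each is generated and evaluated in time $\poly(R/\eps)N$. The weights $w_i$ and the tuples $x^{\ba}$ are found by scanning the data. Each admissible prefix is found by linear-time weighted selection, without sorting.
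\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first construct a starting point. The argument combines adaptive seeding~\cite{av,adkannan} with mode-wise clustering~\cite{jsb}, and adds a step that enforces the ties and the list of cores.

\begin{lemma}\label{lem:start}
For a complete tensor, one can find in time $|\fC|\cdot2^{\poly(R)}\cdot N$ a feasible pair whose cost is at most $\poly(R)\cdot\OPT$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
\textbf{One mode.} Fix a mode and let $Y_i$ be its slices. Let $D$ be the total loss between two slices. It satisfies the first inequality in~\eqref{eq:tri}, with constant $\kappa=2^p$. An optimal pair $(\tC^*,z^*)$ gives at most $R$ nonempty clusters, of sizes $n_a$, and fitted slices $\Theta_a$. The errors $e_i=D(Y_i,\Theta_{z^*(i)})$ sum to $\OPT$. Call a member $i$ of cluster $a$ \emph{typical} if $e_i\leq2\OPT/n_a$. At least half of each cluster is typical.

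Pick up to $R$ slices in sequence. The first is uniform. Each later one is drawn in proportion to $D(Y_i,Z)$, the loss to the nearest slice in the set $Z$ already picked. Let $\Psi=\sum_iD(Y_i,Z)$, and stop early if $\Psi=0$. Put $\alpha=8\kappa^2R$.

Suppose that $\Psi>\alpha\OPT$. Some cluster $a$ contributes at least $\Psi/R$ to $\Psi$. Thus $\Psi/R\leq\kappa\{\OPT+n_aD(\Theta_a,Z)\}$, which gives $n_aD(\Theta_a,Z)\geq\Psi/(2\kappa R)$. Every typical member of this cluster then satisfies
\[
D(Y_i,Z)\geq\frac{D(\Theta_a,Z)}\kappa-e_i\geq\frac{\Psi}{4\kappa^2Rn_a}>0.
\]
So no typical member of this cluster has been picked, and the next draw picks one with probability at least $1/\alpha$. The first draw is typical with probability at least $1/2$. Once every cluster has a typical pick, the same argument shows that $\Psi\leq\alpha\OPT$. Hence the process ends with $\Psi\leq\alpha\OPT$ with probability at least $\alpha^{-R}$.

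Repeat the process $O(\alpha^R)$ times and keep the smallest $\Psi$. With probability at least $0.99$, this succeeds on all modes. Partition each mode according to the nearest picked slice.

\textbf{Combining the modes.} Independently for each mode, choose a uniform representative of each part. Let $\tilde y_x$ be the data entry obtained by replacing every coordinate of $x$ by its representative. We replace the coordinates one at a time. Replacing a uniform index by its representative gives a uniform index, so the $k$th replacement has expected total loss $\sum_i\E D(Y_i,Y_{i'})\leq2\kappa\alpha\OPT$. Here $i'$ is the representative of $i$ on mode $k$. By the triangle inequality and convexity,
\[
\E\sum_x\ell(y_x,\tilde y_x)\leq2K^p\kappa\alpha\OPT.
\]
By Markov's inequality, $\tilde\Gamma=\sum_x\ell(y_x,\tilde y_x)$ is $O(R)\OPT$ with probability at least $0.99$.

\textbf{Feasibility.} On each index set, take the common refinement of the partitions of its modes. This gives at most $KR^K$ parts in total, and $\tilde y$ is constant on products of parts. Let $z^0$ give each part its most frequent label under $z^*$. In each product of parts, at least a fraction $R^{-K}$ of the tuples have $z^*(x)=z^0(x)$. Therefore
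\[
\sum_x\ell(\tilde y_x,c^*_{z^0(x)})\leq R^K\sum_x\ell(\tilde y_x,c^*_{z^*(x)})\leq R^K\kappa(\tilde\Gamma+\OPT).
\]
By~\eqref{eq:tri}, $f(\tC^*,z^0)\leq\poly(R)\OPT$. In the listed case, enumerate $\fC$ and all labelings that are constant on parts, and return the best pair. In the free case, move each entry of $\tC^*$ to the nearest value taken by $\tilde y$. This multiplies the left side above by at most $2^p$. Since $\tilde y$ takes at most $R^K$ values, it suffices to enumerate the $2^{\poly(R)}$ cores with such entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a complete tensor, let $\rho=\poly(R)\geq1$ be the ratio in Lemma~\ref{lem:start}. Apply Proposition~\ref{prop:refine} once, with accuracy $\eps/(20\rho)$. If the starting point achieves ratio $\rho$, the excess over $\OPT$ is nonnegative and has expectation at most $\eps\OPT/20$. Markov's inequality gives the result.

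For a loopless tensor, let $\ell_{\min}$ be the smallest positive loss in the definition of $\Delta$. If there is no positive loss, the problem is trivial. Put $\ell_0=2^{-p}\ell_{\min}$. In the listed case, a solution of cost below $\ell_0$ has cost zero. In the free case, \eqref{eq:tri} shows that such a solution has constant data on each block, so refitting these blocks gives cost zero. Hence either $\OPT=0$ or $\OPT\geq\ell_0$.

Start from any labeling, with a listed core or with a core made of data values. The cost $\Gamma_0$ is at most $N\Delta\ell_{\min}$. Apply Proposition~\ref{prop:refine} repeatedly with accuracy $\eps'=\eps/40$. The costs satisfy $\E\Gamma_{t+1}\leq\OPT+\eps'\E\Gamma_t$. After $t=O(\log(2N\Delta))$ steps,
\[
\E(\Gamma_t-\OPT)\leq2\eps'\OPT+(\eps')^t\Gamma_0\leq2\eps'\OPT+\eps'\ell_0.
\]
In the free case, finish by refitting every block on which the data are constant. If $\OPT\geq\ell_0$, Markov's inequality bounds the failure probability by $3/40$. If $\OPT=0$, then $\Gamma_t<\ell_0$ with probability at least $1-\eps'$, and the output has cost zero.
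\end{proof}

\subsection{Proof of Theorem~\ref{thm:bern}}

\begin{proof}
In this proof, implicit constants depend on $K$, $R$ and $\eps$. Let $z^*$ be an optimal labeling and let $\Lambda=\min\mathcal L\leq N$. Under $z^*$, let block $\ba$ have $N_{\ba}$ entries, majority value $s_{\ba}$, and $m_{\ba}\leq N_{\ba}/2$ entries of the other value. Choose $s_{\ba}$ arbitrarily in case of a tie. A nonempty block contributes $N_{\ba}h(m_{\ba}/N_{\ba})$ to $\Lambda$, where $h$ is the binary entropy in nats. This contribution is at least $m_{\ba}$, and it is at least $m_{\ba}\log(N_{\ba}/m_{\ba})$.

Apply Theorem~\ref{thm:main} twice, with Hamming loss, all binary cores and accuracy $1$, and keep the better fit $\bar y$. With probability at least $0.99$, its Hamming cost satisfies $\Gamma\leq2\sum_{\ba}m_{\ba}\leq2\Lambda$. We condition on this event. If $\Gamma=0$, this fit has $\mathcal L=0$ and we return it. Otherwise $\Lambda\geq1$. We use this fit as the current solution of Section~\ref{sec:lists}. Note that
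\begin{equation}\label{eq:disagree}
|\{x\in\Omega:\bar y_x\neq s_{z^*(x)}\}|\leq3\Lambda.
\end{equation}

\textbf{A convenient core.} Put $\eta=\eps/50$, $\theta=\eta/R^K$ and $\Lambda'=\lfloor\Lambda\rfloor\geq\Lambda/2$. Choose a constant $M$ with $\log(M/2)\geq\theta^{-1}\log(2K^K/\theta)$. Let $n_{k,a}$ be the size of cluster $a$ on mode $k$ under $z^*$, or $1$ if that cluster is empty. Define
\[
\nu_{\ba}=\prod_kn_{k,a_k},\qquad\lambda_{\ba}=\log\frac{\nu_{\ba}}{\theta\Lambda'}.
\]
As in~\eqref{eq:count}, a nonempty block has $K^{-K}\nu_{\ba}\leq N_{\ba}\leq\nu_{\ba}$. Call a block \emph{large} if $N_{\ba}\geq M\Lambda'$, and \emph{small} otherwise. Define a core $\tC$ by giving the value $1-s_{\ba}$ the probability
\[
\frac1{1+e^{\lambda_{\ba}}}\ \text{ in a large block},\qquad
\frac{\max(m_{\ba},\theta)}{N_{\ba}}\ \text{ in a nonempty small block},
\]
and $1/2$ in an empty block. All these probabilities are at most $1/2$. Write $g(y,c)$ for the negative log-likelihood of one entry, and put $\beta_{\ba}=g(s_{\ba},c_{\ba})$. All the numbers $g(y,c_{\ba})$ and $|\lambda_{\ba}|$ are at most some $H=O(\log N)$.

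In a large block,
\begin{equation}\label{eq:large}
g(y,c_{\ba})=\beta_{\ba}+\lambda_{\ba}\one\{y\neq s_{\ba}\},\qquad N_{\ba}\beta_{\ba}\leq N_{\ba}e^{-\lambda_{\ba}}\leq\theta\Lambda.
\end{equation}
If such a block has $m_{\ba}>0$, then $N_{\ba}/m_{\ba}\geq M/2$, and so $m_{\ba}\leq\Lambda/\log(M/2)$. Hence
\[
m_{\ba}\lambda_{\ba}-m_{\ba}\log\frac{N_{\ba}}{m_{\ba}}
=m_{\ba}\log\frac{\nu_{\ba}m_{\ba}}{N_{\ba}\theta\Lambda'}
\leq m_{\ba}\log\frac{2K^K}{\theta}\leq\theta\Lambda.
\]
In a small block, $\tC$ is optimal unless $m_{\ba}=0$, in which case the block costs at most $2\theta$. Every block thus exceeds its optimal cost by at most $2\theta\Lambda$, and
\[
\mathcal L(\tC,z^*)\leq(1+2\eta)\Lambda.
\]
The core $\tC$ and the numbers $\lambda_{\ba}$ are determined by the integers $\Lambda'$, $n_{k,a}$, $N_{\ba}$, $m_{\ba}$ and $s_{\ba}$. The algorithm tries all $N^{O(1)}$ possibilities, and we analyze the correct one.

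\textbf{Reduction to Lemma~\ref{lem:dense}.} Let $\phi_x=0$ for $x\notin\Omega$. For $x\in\Omega$, define $\phi_x$ by
\begin{equation}\label{eq:split}
g(y_x,c_{\ba})=\lambda_{\ba}\one\{y_x\neq\bar y_x\}+\phi_x(\ba).
\end{equation}
By~\eqref{eq:large},
\[
|\phi_x(\ba)|\leq\gamma(P(x),\ba):=\beta_{\ba}+2H\,\one\{\ba\text{ is small or }s_{\ba}\neq\bar y_x\}.
\]
We have $\sum_x\beta_{z^*(x)}\leq\mathcal L(\tC,z^*)$, and the small blocks contain at most $R^KM\Lambda$ entries. Together with~\eqref{eq:disagree}, this gives $G=\sum_x\gamma(P(x),z^*(x))=O(\Lambda\log N)$.

Apply Lemma~\ref{lem:lists} to $z^*$, with $\xi$ a sufficiently small constant multiple of $1/\log N$. Parts (a) and (b) and~\eqref{eq:split} give
\[
\mathcal L(\tC,z')\leq\mathcal L(\tC,z^*)+\xi(H\Gamma+G)\leq(1+3\eta)\Lambda.
\]
Part (c) gives $|\phi_x(\ba)|\leq W\mu(x)$ for $\ba\in L(x)$, where $W=BG=O(\Lambda\log^{K+1}N)$.

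Since $\lambda_{\ba}=\sum_k\log n_{k,a_k}-\log(\theta\Lambda')$, the first term of~\eqref{eq:split}, evaluated at $\ba=z(x)$ and summed over $x$, is a constant plus $\sum_i\psi_i(z(i))$. The functions $\psi_i$ can be computed in one pass over the data. Thus $\mathcal L(\tC,\cdot)$ has the form required by Lemma~\ref{lem:dense}, up to a constant. Take $\zeta$ to be a sufficiently small constant multiple of $\log^{-(K+1)}N$, so that $\zeta W\leq\eta\Lambda$.

The algorithm runs Lemma~\ref{lem:dense} for every candidate core and every admissible list assignment, and returns the pair with the smallest $\mathcal L$. This takes time $\exp\{(\log N)^{O(1)}\}$. The expected value of the output is at most $(1+4\eta)\Lambda$. By Markov's inequality, the total failure probability is at most $0.01+4\eta/\eps<0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the bounded-degree form of Label Cover hardness, which follows from the PCP theorem and parallel repetition~\cite{raz,feige}. For every $\tau>0$, there are a finite alphabet $\Sigma$ and an integer $D$ for which the following problem is NP-hard. We are given a bipartite graph of maximum degree at most $D$, with a relation in $\Sigma\times\Sigma$ on each edge. We must distinguish the case in which some assignment of symbols to vertices satisfies every edge from the case in which every assignment satisfies at most a fraction $\tau$ of the edges.

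\begin{proof}
Take such an instance with $\tau=\eps/2$, and let $m$ be twice its number of edges. We may assume that no vertex is isolated. By taking disjoint copies, we may also assume that $m$ is large.

\textbf{A fixed pattern.} Color the right vertices greedily with $D^2$ colors, so that vertices with a common neighbor receive different colors. The \emph{type} of a right vertex is its color. The type of a left vertex is the table that lists, for each color, the relation on its edge to the neighbor of that color, or the empty relation if there is no such neighbor. Let $t(u)$ be the type of $u$, and let $\mathcal T$ be the set of all possible types. Put $\mathcal A=(\mathcal T\times\Sigma)\sqcup\mathcal T$ and $R=|\mathcal A|$. The number $R$ depends only on $\eps$.

Let $H$ be the symmetric binary matrix on $\mathcal A$ whose ones are at the following pairs and their transposes:
\begin{itemize}
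\item $(t,\sigma)$ and itself;
\item $(t,\sigma)$ and $t$;
\item $(t,\sigma)$ and $(t',\sigma')$, where $t$ is a table, $t'$ is a color, and $(\sigma,\sigma')$ belongs to the relation that $t$ lists for $t'$.
\end{itemize}
The rows of $H$ are nonzero and distinct. Indeed, the columns in $\mathcal T$ identify the type of a row $(t,\sigma)$ and vanish on the rows in $\mathcal T$. The columns in $\{t\}\times\Sigma$ then identify $\sigma$, and they also distinguish row $t$ from the other rows in $\mathcal T$.

\textbf{The data.} Let $M=m^C$, where $C\geq2$ is an integer constant chosen below. The symmetric matrix $Y$ is indexed by the elements of $\mathcal A$, called \emph{anchors}, and by the vertices of the graph. On the anchors, $Y=MH$. For each edge $uv$, set $Y_{uv}=Y_{vu}=1$. For each vertex $u$, set $Y_{u,t(u)}=Y_{t(u),u}=\deg(u)$. All other entries are zero.

Call an entry \emph{light} if it lies outside $\mathcal A\times\mathcal A$. The light entries sum to $3m$. The non-anchor rows have total mass $2m$, and so do the non-anchor columns. Let $Y_{++}$ be the sum of all entries.

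\textbf{Labelings that merge anchors.} Suppose that anchor rows $a\neq a'$ share a label. By data processing,
\[
\mathcal I(z)\geq\mathbb P(X_1\in\{a,a'\})\;I(X_1;X_2\mid X_1\in\{a,a'\}).
\]
Merging all non-anchor columns into one can only decrease the right side. After this merger, the two rows divided by $M$ converge, as $m\to\infty$, to rows $a$ and $a'$ of $H$ with a zero appended. These rows are not proportional, and $Y_{++}/M$ converges to a positive constant. Hence $Y_{++}\mathcal I(z)\geq cM$ for large $m$, where $c>0$ depends only on $H$. This exceeds $2m\log M$ for large $m$. The same argument applies to anchor columns.

\textbf{All other labelings.} Now each row cluster and each column cluster contains exactly one anchor, and we name the cluster after it. Let $b(z)$ be the total of the light entries that lie in blocks where $H=0$. We claim that
\begin{equation}\label{eq:info}
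Y_{++}\mathcal I(z)=\{m+b(z)\}\log M+O(m\log m),
\end{equation}
where the implicit constant depends only on $R$.

Let $\varphi(s)=s\log s$. Define the \emph{gain} of a family of nonnegative integers $(s_j)$ to be $\varphi(\sum_js_j)-\sum_j\varphi(s_j)$. Expanding both mutual informations shows that $Y_{++}\mathcal I(z)=G_1+G_2-G_3$. Here $G_1$ is the total gain of the row sums within the row clusters, $G_2$ is the same quantity for columns, and $G_3$ is the total gain of the entries within the blocks.

Suppose that a family has one member in $[M,(R+1)M]$ and that its other members sum to $s\leq3m$. By the mean value theorem, its gain is $s\log M+O(s\log m)$. A family whose members sum to $s\leq3m$ has gain $O(s\log m)$. Up to $O(m\log m)$, we therefore have $G_1=G_2=2m\log M$ and $G_3=\{3m-b(z)\}\log M$. This proves~\eqref{eq:info}.

\textbf{The gap.} Suppose that an assignment $(\sigma_u)$ satisfies every edge. On both modes, label each anchor by itself and each vertex $u$ by $(t(u),\sigma_u)$. Then $b(z)=0$.

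Suppose instead that every assignment satisfies at most a fraction $\tau$ of the edges. Call a row or column $u$ \emph{proper} if its label has the form $(t(u),\sigma)$, and in that case assign it the symbol $\sigma$. Assign arbitrary symbols to the improper rows and columns. The left rows and right columns give one assignment to the graph, and the right rows and left columns give another. So at least $(1-\tau)m$ of the $m$ ordered edges are violated.

A violated ordered edge with two proper ends contributes $1$ to $b(z)$. An improper row or column $u$ contributes $\deg(u)$ through its entry at the anchor $t(u)$, which accounts for all of its ordered edges. Hence $b(z)\geq(1-\tau)m$.

The minimum of $Y_{++}\mathcal I(z)$ is thus at most $\{C+O(1)\}m\log m$ in the first case, and at least $\{(2-\tau)C-O(1)\}m\log m$ in the second. For a sufficiently large constant $C$, the ratio exceeds $2-\eps$. The first bound uses a tied labeling and the second holds for all labelings, so the conclusion holds for both tied and untied modes.
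\end{proof}

\begin{thebibliography}{99}\small

\bibitem{hartigan} J. A. Hartigan. Direct clustering of a data matrix. \emph{Journal of the American Statistical Association}, 67:123--129, 1972.

\bibitem{kss} A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{adk} A. Anagnostopoulos, A. Dasgupta, and R. Kumar. A constant-factor approximation algorithm for co-clustering. \emph{Theory of Computing}, 8:597--622, 2012. Preliminary version in PODS 2008.

\bibitem{phg} K. Puolam\"aki, S. Hanhij\"arvi, and G. C. Garriga. An approximation ratio for biclustering. \emph{Information Processing Letters}, 108:45--49, 2008.

\bibitem{jsb} S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.

\bibitem{rgb} M. Riondato, D. Garc\'ia-Soriano, and F. Bonchi. Graph summarization with quality guarantees. \emph{Data Mining and Knowledge Discovery}, 31, 2017.

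\bibitem{gg} I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. \emph{Theory of Computing}, 2:249--266, 2006.

\bibitem{ks} M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale--Berlekamp game and related minimization problems. In \emph{STOC}, 2009.

\bibitem{ban} F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In \emph{SODA}, 2019.

\bibitem{fomin} F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. \emph{ACM Transactions on Algorithms}, 16(1), 2020.

\bibitem{swz} Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In \emph{SODA}, 2019.

\bibitem{cohenaddad} V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. In \emph{SODA}, 2024.

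\bibitem{akk} S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{Journal of Computer and System Sciences}, 58:193--210, 1999.

\bibitem{ggr} O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45:653--750, 1998.

\bibitem{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.

\bibitem{wulff} S. Wulff, R. Urner, and S. Ben-David. Monochromatic bi-clustering. In \emph{ICML}, 2013.

\bibitem{ls} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{fl} D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{av} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. In \emph{SODA}, 2007.

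\bibitem{adkannan} A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In \emph{APPROX}, 2009.

\bibitem{wz} M. Wang and Y. Zeng. Multiway clustering via tensor block models. In \emph{NeurIPS}, 2019.

\bibitem{glz} C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43:2624--2652, 2015.

\bibitem{miettinen} P. Miettinen. Boolean tensor factorizations. In \emph{ICDM}, 2011.

\bibitem{acks} P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.

\bibitem{gv} N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \emph{Mathematics of Operations Research}, 43, 2018.

\bibitem{bc} P. J. Bickel and A. Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proceedings of the National Academy of Sciences}, 106:21068--21073, 2009.

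\bibitem{dmm} I. S. Dhillon, S. Mallela, and D. S. Modha. Information-theoretic co-clustering. In \emph{KDD}, 2003.

\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.

\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45:634--652, 1998.

\end{thebibliography}

\end{document}
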